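\documentclass[12pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Identifying Synaptic Structure below the Time-Bin in White-Noise Integrate-and-Fire Networks}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Couplings inferred from binned spike trains depend on the width of the time-bin, sometimes even in sign. We ask whether binning destroys the information about the synapses or only hides it. We consider finite, fully recorded, recurrent networks of leaky integrate-and-fire neurons with a refractory period and independent white-noise drives. Synaptic currents are delayed and of finite duration, and otherwise have arbitrary shape, sign and strength. We assume that the network can fall briefly silent, that initial potentials have sub-Gaussian tails, and that each reset potential avoids a countable set. We prove that, for every bin width, the law of the spike counts determines the entire time course of every synapse and all the cell parameters, up to the unit and origin of each voltage. This holds even when the synaptic delay and current occupy a small fraction of one bin. If the cells are known and their time constants are generic, one bit per bin is enough. We then turn to bounded-degree networks of $N$ identical known cells, with instantaneous synapses in a fixed parameter range and a uniform version of the silence condition. For any $\eta>0$, a polynomial-time algorithm recovers the graph, and all efficacies and delays within $\varepsilon$, from counts recorded for a time $O(\varepsilon^{-2-\eta}\log N)$. Even exact spike times require a time of order $\varepsilon^{-2}\log N$. The constants depend on the bin width and the degree, and the algorithm is not meant for practical use.

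\section*{Introduction}

The inference of synapses from spike trains goes back at least to the cross-correlogram \cite{perkel}. Its formulations in statistical physics, through equilibrium \cite{schneidman} and kinetic \cite{roudi} Ising models, begin by dividing time into bins. This brings into the problem a time scale that the network does not have. In electrical recordings the analyst chooses it, and criteria for the choice have been proposed \cite{terada}. In calcium imaging it is set by the frame rate, and inferred weights deteriorate when frames are slow \cite{mishchenko}.

Capone \textit{et al.} \cite{capone} examined the consequences on networks of integrate-and-fire neurons. Kinetic Ising inference worked only when the bin matched the synaptic delay, and a mismatch could make an excitatory synapse appear inhibitory. They improved the method by first reading the delays from the cross-correlations, and derived an approximate relation between inferred couplings and true efficacies for small bins. A trade-off remained: small bins made the estimates of inhibition noisy, and large bins biased the efficacies. They also left open the treatment of synapses with a realistic time course.

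Such findings may reflect a limitation of the estimator or a limitation of the data. If two different networks generate the same binned activity, no refinement of the method can tell them apart. This is a real possibility, because a wide bin hides the order of the spikes it contains, and activity can cross many synapses within it. A simple example shows that time courses can be lost. Let one unit be a Poisson process, and let a second repeat each of its spikes, with some probability, after an independent random latency shorter than the bin. The law of the counts then depends on the latency distribution only through its mean.

We show that no such loss occurs in fully recorded integrate-and-fire networks driven by white noise, under two nondegeneracy conditions stated below. Counts in bins of any fixed width determine all synaptic currents of finite duration (Theorem~\ref{thm1}). For known cells with generic time constants, so does the binarized raster (Theorem~\ref{thm2}). For a class of bounded-degree networks of known cells with instantaneous synapses, the recording time scales with network size and accuracy almost as it does for exact spike times (Theorem~\ref{thm3}). The proofs use no expansion in the bin width or in the couplings, and assume neither stationarity nor asynchronous firing.

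\section*{Results}

We use the model of \cite{capone} with two changes. The external Poisson drive is replaced by its diffusion approximation, and synapses may have a time course. We measure the potential of each neuron from its free mean, in units of its free standard deviation, since spikes carry no information on the origin or unit of voltage. For $k=1,\dots,N$,
\begin{equation}\label{model}
\dd Z_k=-\frac{Z_k}{\tau_k}\,\dd t+\sqrt{\frac{2}{\tau_k}}\,\dd B_k+\sum_{j\ne k}\sum_n w_{kj}(\dd t-t_{jn}).
\end{equation}
The $B_k$ are independent Brownian motions and $t_{jn}$ is the $n$-th spike time of neuron $j$. Neuron $k$ fires when $Z_k\ge\theta_k$. It is then held at the reset value $v_k<\theta_k$ for a refractory time $r_k>0$, during which it ignores its input. We put $r=\max_k r_k$. The initial condition consists of potentials and earlier spikes compatible with refractoriness, and is independent of the later noise.

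Each synapse $w_{kj}$ is a finite signed measure with compact support in $(0,\infty)$. An instantaneous synapse of efficacy $J_{kj}$ and delay $\delta_{kj}$ is a mass $J_{kj}$ at the point $\delta_{kj}$. A measure with a density is a post-synaptic current. Since delays are positive, Eq.~\eqref{model} has a unique pathwise solution, built step by step in time.

We write $\Delta$ for the time-bin, called $dt$ in \cite{capone}, and $S_k(m)$ for the number of spikes of neuron $k$ in $[m\Delta,(m+1)\Delta)$, $m\ge0$. Two conditions will be used.

\begin{itemize}
\item[(A)] For each $k$, no eigenfunction of the Ornstein--Uhlenbeck operator on $(-\infty,\theta_k)$, with absorption at $\theta_k$, vanishes at $v_k$.
\item[(B)] The initial potentials have sub-Gaussian tails. There is a fixed time interval of length $2r$ during which, with positive probability, no neuron fires.
\end{itemize}

Condition (A) involves neither the synapses nor the bin, and for each threshold it excludes only countably many resets. It holds for the cells of the stationary simulations in \cite{capone}, which have $\theta=0$ and $v^2=40$ in our units. Their eigenfunctions are the odd Hermite polynomials $\mathit{He}_{2m+1}$, and $\mathit{He}_{2m+1}(z)/z$ is an integer polynomial in $z^2$ with odd constant term, which cannot vanish at $z^2=40$.

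Condition (B) holds, whatever the synapses, if the network starts from fixed subthreshold potentials with no spikes in transit. For a stationary network the tail condition is automatic (see Methods).

\subsection*{Spike counts determine the network for any time-bin}

\begin{theorem}\label{thm1}
Fix any $\Delta>0$. Suppose that two networks \eqref{model} on the same $N$ neurons satisfy {\rm(A)} and {\rm(B)}, and give the same law to the array $\big(\min\{S_k(m),2\}\big)_{k,m}$. Then they have the same cell parameters $\tau_k,\theta_k,v_k,r_k$ and the same synapses $w_{kj}$.
\end{theorem}

The direction, sign, efficacy, delay and shape of each synapse are therefore fixed by knowing whether each bin holds zero, one or several spikes. No bin width is exceptional, and the two initial conditions may differ. When $\Delta\le\min_k r_k$, the array is exactly the binary raster used in kinetic Ising inference.

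\subsection*{One bit per time-bin}

For wider bins, binarization also erases the difference between one spike and many. This loss can be undone if the cells are heterogeneous.

\begin{theorem}\label{thm2}
Fix $\theta_k,v_k,r_k$ satisfying {\rm(A)}. For Lebesgue-almost every $(\tau_1,\dots,\tau_N)$ the following holds for all $\Delta>0$. If two networks with these cell parameters satisfy {\rm(B)} and give the same law to the binary raster $\big(\min\{S_k(m),1\}\big)_{k,m}$, then they have the same synapses $w_{kj}$.
\end{theorem}

\subsection*{Recording time for large sparse networks}

We now consider a single recording of duration $T$. Fix $d\ge1$, $0<J_{\min}<J_{\max}$ and $0<\delta_{\min}<\delta_{\max}$. Let $\mathcal N$ be the class of networks, of any size, with the following properties. The cells are identical, known, and satisfy (A). Each neuron has at most $d$ inputs and at most $d$ targets. Synapses are instantaneous, and those that are present have $J_{\min}\le|J_{kj}|\le J_{\max}$ and $\delta_{\min}\le\delta_{kj}\le\delta_{\max}$. Finally, for fixed $t_0,p_0>0$:

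\begin{itemize}
\item[(B$'$)] The initial potentials are sub-Gaussian with a fixed constant. Given the history up to any time $t$, each set of at most $8(d+1)^3$ neurons is silent on $[t+t_0,t+t_0+2r]$ with probability at least $p_0$.
\end{itemize}

The silence requirement excludes circuits that lock into uninterrupted firing. It holds automatically, for suitable $t_0$ and $p_0$, if the excitatory efficacies onto each neuron sum to less than $\theta-v$ by a fixed margin (see Methods).

\begin{theorem}\label{thm3}
{\rm(i)} For every $\Delta>0$ and $\eta>0$ there is a constant $C$, depending on these and on $\mathcal N$ but not on $N$, with the following property. Let $\varepsilon,\zeta\in(0,1/2)$ and
\[
T\ge C\,\varepsilon^{-2-\eta}\log(N/\zeta).
\]
There is an algorithm, polynomial in $N$ and $T$, that reads the counts up to time $T$ and, for every network in $\mathcal N$, returns with probability at least $1-\zeta$ the exact directed graph, together with every efficacy and delay within $\varepsilon$.

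{\rm(ii)} There is $c>0$ such that, for large $N$ and small $\varepsilon$, any estimator that finds all efficacies within $\varepsilon$ with probability $2/3$ needs $T\ge c\,\varepsilon^{-2}\log N$. This is so even if it is given the exact spike times and the network is known to consist of disconnected pairs, each with one inhibitory synapse.
\end{theorem}

Thus a fixed time-bin costs at most a constant factor and an arbitrarily small power of the accuracy. The statement covers excitatory and inhibitory synapses alike.

\subsection*{Where the information is kept}

The proofs use sparse patterns, in which single spikes are separated by long silences. Those of Theorems~\ref{thm1} and~\ref{thm3} combine three facts.

First, during a silence the distribution of the potentials relaxes as a sum of \emph{real} exponentials. Real exponentials are not confused with one another by sampling. A finite linear combination of binned probabilities therefore gives the density of exact spike times, with an error that decays at any prescribed exponential rate in the length of the silences.

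Second, a neuron forgets its potential when it fires. Suppose that neuron $i$ fires, and then every other neuron fires once. The timing of the first spike can now influence later events only through the potential of $i$. Comparing two matrices of such pattern densities cancels the rest of the network, up to a constant factor (Eq.~\eqref{trace}).

Third, what remains is the probability that $i$ stays silent long after one spike of $j$, as a function of its potential at the time of that spike. This function determines $w_{ij}$. The leak matters here: it makes the relaxation rates grow linearly, which is what M\"untz's theorem requires.

\section*{Discussion}

Within the white-noise model and under our assumptions, the bin-dependent biases and sign errors of the kind reported in \cite{capone} do not come from an ambiguity in the data. The true synapses are determined at every bin width, including features much faster than the bin.

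Earlier inference for integrate-and-fire neurons has relied on finely resolved spike times. This is true of the likelihood methods in \cite{paninski,monasson,ladenbauer}. It is also true of the recent theory of Wakhloo and Mizera \cite{wakhloo}, which obtains effective connections in large asynchronous networks from high-frequency correlations, and of the latent kinetic Ising model of Ghio and Saad \cite{ghio}. For Hawkes processes, graphs can be learned from event times in logarithmic or polylogarithmic recording time \cite{linker,mossel}. The closest results on binned data also concern Hawkes processes. The estimator of Kirchner \cite{kirchner} is consistent as the bin shrinks. Cheysson and Lang \cite{cheysson} prove consistency at a fixed bin for parametric linear models, assuming that the spectrum of the counts identifies the parameters. We know of no earlier identifiability theorem at a fixed bin for recurrent networks of noisy threshold neurons.

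Several ingredients come from other fields. That self-adjoint dynamics rules out aliasing is known for directly observed diffusions \cite{hansen,gobet}. Here the potentials are unobserved and the network is not reversible, so the principle applies only during silences. Cancelling unknown factors between two matrices of probabilities follows Chang's method for Markov models on trees \cite{chang}. Lemma~\ref{wave} is related to the lack of null controllability of the heat equation on a half-line \cite{micu}. The search over small neighborhoods is in the spirit of \cite{bresler}, and the drift in the lower bound is a localization device as in \cite{thalmaier}.

The results have clear limits. The patterns we use are rare, so the constant in Theorem~\ref{thm3} is very large, and we have not studied its growth with $\Delta$ or $d$. The algorithm takes $N^{O(d^3)}T$ operations up to a constant. We give no rate for general current shapes or for Theorem~\ref{thm2}, and we do not know whether Theorem~\ref{thm2} holds for identical cells. All neurons are assumed to be recorded, although the formula for one synapse uses only those within three synapses of the pair. Poisson drive, currents with infinite tails and short-term depression are not covered.

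\section*{Materials and Methods}

We take $\Delta$ as the unit of time and fix an integer $D\ge2r$ such that all synapses are supported in $(0,D)$. Constants $c,C$ may change from line to line. We use M\"untz's theorem \cite{borwein} in the following form. If $0<\kappa_m\uparrow\infty$ and $\sum_m1/\kappa_m=\infty$, an integrable function on a bounded interval that is orthogonal to every $e^{\kappa_ms}$, or to every $e^{-\kappa_ms}$, vanishes almost everywhere.

\subsection*{A single silent neuron}

We drop the neuron index. Let $\gamma$ be the standard Gaussian density and $\ip{\cdot}{\cdot}$ the scalar product of $L^2((-\infty,\theta),\gamma)$. The operator $H=-\tau^{-1}(\partial_z^2-z\partial_z)$, with a Dirichlet condition at $\theta$, is self-adjoint. The semigroup $P_t=e^{-tH}$ describes a neuron without input, killed when it fires.

The eigenvalues $0<\lambda_0<\lambda_1<\cdots$ are simple. The eigenfunctions $e_m$ are analytic and form an orthonormal basis, with $e_0>0$ and $e_m'(\theta)\ne0$. By the asymptotics of parabolic cylinder functions \cite[\S12.9]{nist},
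\begin{equation}\label{tail}
e_m(z)=c_m|z|^{\tau\lambda_m}\big(1+O(z^{-2})\big)\qquad(z\to-\infty),\quad c_m\neq0.
\end{equation}
Moreover
\begin{equation}\label{weyl}
\#\{m:\lambda_m-\lambda_0\le x\}=\frac{\tau x}{2}+\frac{\theta\sqrt{\tau x}}{\pi}+O(1).
\end{equation}
Indeed, for $\theta=0$ one has $\tau\lambda_m=2m+1$. An extra Dirichlet condition at an interior point changes the count by at most one, and the interval between $0$ and $\theta$ contributes $|\theta|\sqrt{\tau x}/\pi+O(1)$ eigenvalues. In particular $\sum_m1/\lambda_m=\infty$.

The kernel $p_t(z,z')$ of $P_t$ with respect to $\gamma$ is at most the Mehler kernel of the free process, so
\begin{equation}\label{mehler}
\|p_t(z,\cdot)\|^2=p_{2t}(z,z)\le(1-e^{-4t/\tau})^{-1/2}\exp(e^{-2t/\tau}z^2).
\end{equation}
The density of the first spike time, starting from $z$, is $f_t(z)=HP_t1(z)$. Put $f=f_D$ and $\rho=p_{D-r}(v,\cdot)$, where $r$ is the refractory time of this neuron. Then
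\begin{equation}\label{coeff}
\ip{f_t}{e_m}=\lambda_me^{-t\lambda_m}\ip{1}{e_m}=-\tau^{-1}e^{-t\lambda_m}\gamma(\theta)e_m'(\theta),\qquad
\ip{\rho}{e_m}=e^{-(D-r)\lambda_m}e_m(v).
\end{equation}
Under (A) all these numbers are nonzero. They are positive for $m=0$.

Suppose that one pre-synaptic spike is emitted at time $0$ through a synapse $w$, and define
\[
\mathcal T_w\psi(z)=\E_z[\psi(Z_D);\ \text{no spike on }[0,D]].
\]
Let $u(t)=\int_{[0,t]}e^{-(t-s)/\tau}w(\dd s)$ be the post-synaptic potential. Then $X=Z-u$ is a free Ornstein--Uhlenbeck process, killed at the boundary $b=\theta-u$, which has bounded variation. The kernel of $\mathcal T_w$ is at most a shifted Mehler kernel, which is square integrable. Hence $\mathcal T_w$ is bounded, uniformly for bounded $u(D)$.

\begin{lemma}\label{pos}
For every $w$ and $n\ge0$, $\det\big[\ip{e_l}{\mathcal T_we_m}\big]_{l,m=0}^n>0$.
\end{lemma}

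\begin{proof}
Let $q$ be the kernel of $\mathcal T_w$, and let $\Omega(\mathbf z)=\det[e_m(z_l)]$ on the chamber $z_0<\dots<z_n<\theta$. By the Cauchy--Binet formula, the determinant is the integral of
\[
\Omega(\mathbf z)\,\det[q(z_l,z'_m)]\,\Omega(\mathbf z')
\]
over two copies of the chamber, with Gaussian weights. By the Karlin--McGregor theorem \cite{karlin}, the middle factor is the transition density of $n+1$ independent copies of the process that neither die nor meet. The theorem applies because the copies of $X$ are continuous, and exchanging two paths when they meet does not affect survival. The middle factor is thus nonnegative. It has positive mass for each $\mathbf z$, since $b$ is bounded below and constant near $0$.

The same theorem gives $\det[p_t(z_l,z_m')]\ge0$. Multiplying by $e^{t(\lambda_0+\dots+\lambda_n)}$ and letting $t\to\infty$ gives $\Omega(\mathbf z)\Omega(\mathbf z')\ge0$. Since $\Omega$ is analytic and not identically zero, this product is positive almost everywhere.
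\end{proof}

\begin{lemma}\label{wave}
Fix $\tau$ and $\theta$. If $\mathcal T_we_0$ is proportional to $\mathcal T_{\tilde w}e_0$, or if $\mathcal T_w^*e_0$ is proportional to $\mathcal T_{\tilde w}^*e_0$, then $w=\tilde w$.
\end{lemma}

\begin{proof}
Rescale time so that $\tau=1$, and put $u_D=u(D)$. By definition, and by the reversibility of $X$,
\begin{align*}
\mathcal T_we_0(z)&=\E_z\big[e_0(X_D+u_D);\ X_t<b(t)\text{ on }[0,D]\big],\\
\mathcal T_w^*e_0(z)&=e^{u_Dz-u_D^2/2}\,\E_{z-u_D}\big[e_0(X_D);\ X_t<b(D-t)\text{ on }[0,D]\big].
\end{align*}
As $z\to-\infty$, killing has probability $O(e^{-cz^2})$. By Eq.~\eqref{tail} the two functions equal, respectively,
\[
c'|z|^{\lambda_0}\Big(1-\frac{\lambda_0e^Du_D}{|z|}+O(z^{-2})\Big)
\quad\text{and}\quad
c'|z|^{\lambda_0}e^{u_Dz-u_D^2/2}\big(1+o(1)\big),
\]
with $c'>0$ independent of $w$. In either case proportionality forces $u_D=\tilde u_D$ and equality of the functions.

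In the second case, replace the boundaries by their time reversals. In both cases we then have a common terminal function $\phi$ such that
\[
y(t,x)=\E\big[\phi(X_D);\ X_s<b(s)\text{ on }[t,D]\ \big|\ X_t=x\big]
\]
and its analogue $\tilde y$ agree at $t=0$ for all sufficiently negative $x$.

Take a sufficiently negative level $x_0$, below both boundaries. Let $f_t^0(x)$ be the density of the hitting time of $x_0$ from $x<x_0$. Paths that do not reach $x_0$ contribute equally to $y$ and $\tilde y$, so the strong Markov property gives
\[
0=y(0,x)-\tilde y(0,x)=\int_0^Df^0_t(x)\,(y-\tilde y)(t,x_0)\,\dd t .
\]
Take the scalar product with the eigenfunctions for the threshold $x_0$, whose eigenvalues we call $\kappa_m$. By Eq.~\eqref{coeff}, the bounded continuous function $(y-\tilde y)(\cdot,x_0)$ is orthogonal to every $e^{-\kappa_mt}$. By Eq.~\eqref{weyl} and M\"untz's theorem it vanishes. This holds for every sufficiently negative $x_0$.

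Now take $t\in(0,D)$ at which both boundaries are differentiable, as almost every $t$ is, and suppose that $b(t)<\tilde b(t)$. Below their boundaries $y$ and $\tilde y$ solve the backward Kolmogorov equation, which a change of variables turns into the heat equation. They are therefore analytic in $x$, and $y(t,x)=\tilde y(t,x)$ for all $x<b(t)$. Let $x\uparrow b(t)$. The left side tends to $0$, because a Brownian path started on a line crosses it at once. The right side tends to $\tilde y(t,b(t))>0$. This contradiction, and the symmetric one, give $u=\tilde u$ almost everywhere. Finally $w=u'+u$ in the sense of distributions.
\end{proof}

\subsection*{Persistence of silence}

Refractoriness bounds the total variation of the input that a neuron receives in unit time. Let $Y_k(t)$ be the oscillation of $B_k$ on $[t,t+1]$. Solving Eq.~\eqref{model} from time $t$, or from the end of the last refractory period, gives
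\begin{equation}\label{rec}
|Z_k(t+s)|\le e^{-s/\tau_k}|Z_k(t)|+C\big(1+Y_k(t)\big),\qquad0\le s\le1.
\end{equation}
By iteration, sub-Gaussian tails persist uniformly in time, and every stationary law has them. From now on we move the origin of time by an integer whenever this is convenient.

\begin{lemma}\label{sil}
Let $U$ be a set of neurons and $t_*\in[-D-1,-D]$. Suppose that the potentials of $U$ at time $t_*$ are sub-Gaussian, and that $U$ is silent on $[t_*,t_*+2r]$ with probability at least $p_0>0$. Then there are a compact set $\mathcal C\subset\prod_{k\in U}(-\infty,\theta_k)$ and a constant $C$ such that
\[
\Prob\big(U\text{ is silent on }[-D,W],\ Z_U(0)\in\mathcal C\big)\ge e^{-CW}\qquad(W\ge1).
\]
They depend only on $|U|$, $D$, $p_0$, the cell parameters, the sub-Gaussian constant and the bound on the input.
\end{lemma}

\begin{proof}
Put $t'=t_*+r$. On the given event no neuron of $U$ is refractory at $t'$. Consider the modified network in which the thresholds of $U$ are removed after $t'$. Let $E$ be the given event, with two further requirements for $k\in U$: $|Z_k(t')|\le M$, and $B_k$ oscillates by at most $M$ on each of the consecutive intervals of length $r$ that cover $[t',W]$.

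For large $M$ the requirements up to time $t'+r$ hold together with probability at least $p_0/2$, and the later ones are independent of them. Thus $\Prob(E)\ge e^{-CW}$. On $E$ the modified potentials of $U$ are bounded on $[t',W]$ by a constant independent of $W$.

Now add a drift $-\kappa$ to $B_k$, $k\in U$, after $t'$. The other neurons of the modified network are unaffected, and $Z_k(t)$ is lowered by $\kappa\sqrt{2\tau_k}\,(1-e^{-(t-t')/\tau_k})$. For a large fixed $\kappa$, the shifted paths from $E$ stay below threshold until $W$, and at time $0\ge t'+r$ they lie in a fixed compact set $\mathcal C$. They are then paths of the original network, and belong to the event $E'$ of the statement. The Cameron--Martin formula and the Cauchy--Schwarz inequality give $\Prob(E)\le\Prob(E')^{1/2}e^{CW}$.
\end{proof}

We also check the sufficient condition for (B$'$). Suppose that the excitatory efficacies onto each neuron sum to at most $\theta-v-3g$, with $g>0$. Require the noise term of each neuron in the set to stay within $g$ of a line of slope $-\kappa$ during $[t,t+t_0+2r]$. This has a fixed positive probability, independently of the history. In a time $s$ each synapse delivers at most $1+s/r$ spikes, and the leak is bounded on $[v,\theta]$. For large $\kappa$, the potential can therefore neither stay in $(v,\theta)$ for a time $t_0$, nor climb from $v$ to $\theta$. The set is then silent on $[t+t_0,t+t_0+2r]$.

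\subsection*{Sparse patterns and removal of the time-bin}

For neuron $k$ we define the bounded operators
\[
K_{kj}=P_D\mathcal T_{w_{kj}}\quad(j\ne k),\qquad K_{kk}\psi=\ip{\rho}{\psi}\,f .
\]
They describe neuron $k$ from a time $D$ before a spike of $j$, or of $k$ itself, to a time $D$ after it. Here and below, $P_t$, $e_m$, $f$ and $\rho$ belong to the neuron on which the operators act. By Lemma~\ref{pos} and Eq.~\eqref{coeff}, $\ip{e_0}{K_{kj}e_0}>0$ for all $k$ and $j$.

Let $A$ be a set of neurons, and let $I$ consist of $A$ and all its targets. We say that $U$ \emph{shields} $A$ if it contains $I$ and every neuron pre-synaptic to $I$. A \emph{pattern} in the window $[-D,W]$, with $W$ an integer, is the event that neurons $j_1,\dots,j_\ell\in A$ fire at times $t_1<\dots<t_\ell$ and that $U$ emits no other spike in the window. Its \emph{gaps} are $t_1,\,t_2-t_1,\dots,W-t_\ell$.

\begin{lemma}\label{fac}
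Let $U$ shield $A$ and satisfy the hypotheses of Lemma~\ref{sil}. Patterns whose gaps all exceed $2D$ have the probability density
\begin{equation}\label{density}
p(\mathbf t)=\int\nu(\dd\mathbf z)\prod_{k\in I}\big[P_{t_1-D}K_{kj_1}P_{t_2-t_1-2D}K_{kj_2}\cdots K_{kj_\ell}P_{W-t_\ell-D}1\big](z_k).
\end{equation}
The measure $\nu$ may depend on $A$, $U$ and $W$, but not on the spikes in the pattern. With $\mathbf P_t=\bigotimes_{k\in I}P_t$, there are a time $s_0$ and a compact set $\mathcal C$ of subthreshold potentials, independent of $W$, such that
\begin{equation}\label{nu}
\|\nu\mathbf P_{s_0}\|\le C,\qquad\nu(\mathcal C)\ge e^{-CW}.
\end{equation}
The norm is the $L^2$ norm of the density with respect to the product Gaussian measure.
\end{lemma}

\begin{proof}
Let $E_1$ be the event that $U$ is silent on $[-D,0]$. On $E_1$, at time $0$ no neuron of $I$ is refractory and no spike is in transit to or from $I$. Cut all synapses between $I$ and its complement at time $0$. Let $E_2$ be the event that, in the cut network, $U\setminus I$ is silent on $[0,W]$. Let $E_3$ be the event that, in the cut network, $I$ produces the pattern.

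Along a trajectory that realizes the pattern, in either network, no spike is sent through a cut synapse. By pathwise uniqueness the pattern event is $E_1\cap E_2\cap E_3$. Given the history up to time $0$, the events $E_2$ and $E_3$ are independent, and on $E_1$ the conditional probability of $E_3$ depends only on $Z_I(0)$. Put
\[
\nu(\cdot)=\Prob\big(E_1\cap E_2\cap\{Z_I(0)\in\cdot\}\big).
\]
Between successive spikes the neurons of $I$ evolve independently with prescribed inputs. The strong Markov property at these spikes gives Eq.~\eqref{density}.

The measure $\nu$ is at most the law of $Z_I(0)$, which is sub-Gaussian. For large $s_0$, Eq.~\eqref{mehler} then gives the first bound in \eqref{nu}. The second follows from Lemma~\ref{sil}.
\end{proof}

For integer times $\mathbf t$, let $\bar p(\mathbf t)$ be the integral of $p$ over $\mathbf t+[0,1)^\ell$. This is the probability of a prescribed array of zeros and ones for the counts of $U$, so it is observable.

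\begin{lemma}\label{debin}
For every $Q>0$ there are weights $\omega_0,\dots,\omega_{q-1}$ such that, for all patterns of $\ell$ spikes at integer times with gaps at least $L/2$,
\begin{equation}\label{filter}
p(\mathbf t)=\sum_{\mathbf m\in\{0,\dots,q-1\}^\ell}\omega_{m_1}\cdots\omega_{m_\ell}\,\bar p(\mathbf t+\mathbf m)+O(e^{-QL})\qquad(L\to\infty).
\end{equation}
The weights depend only on $Q$ and the spectra of the cells in $I$. They can be chosen to serve finitely many such collections of cells at once.
\end{lemma}

\begin{proof}
Write Eq.~\eqref{density} as the scalar product of $\nu\mathbf P_{s_0}$ with a product of operators on the tensor product space, applied to the function $1$. In each gap, drop from $\mathbf P$ the modes whose decay rate exceeds $3Q$. This changes $p$ by $O(e^{-QL})$, uniformly over bounded shifts of $\mathbf t$.

What remains is, in each variable $t_l$, a linear combination of functions $e^{\xi t_l}$. Here $\xi$ is a difference of two retained rates, so it lies in a finite set $\Xi\subset\mathbb R$, which we may enlarge. With $q=|\Xi|$, solve
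\[
\sum_{m=0}^{q-1}\omega_me^{\xi m}=\Big(\int_0^1e^{\xi s}\,\dd s\Big)^{-1}\qquad(\xi\in\Xi).
\]
Since the $\xi$ are real, the numbers $e^\xi$ are distinct, and this Vandermonde system is invertible. With these weights Eq.~\eqref{filter} is exact for the truncated function.
\end{proof}

\subsection*{Isolating one synapse}

Fix $i\ne j$ and $n\ge0$. Let $A$ contain $i$, $j$ and all their targets, put $a=|A|$, and let $U$ shield $A$. For a large integer $L$, for $\alpha,\beta\in\{0,\dots,n\}$ and for $h\in\{i,j\}$, consider the following pattern.
\begin{enumerate}
\item The neurons of $A$ fire once each, in a fixed order, at times $L,2L,\dots,aL$.
\item Neuron $i$ fires at time $(a+1)L-\alpha$.
\item The neurons $k_1,\dots,k_{a-1}$ of $A\setminus\{i\}$ fire at times $(a+2)L,\dots,2aL$.
\item Neuron $h$ fires at time $(2a+1)L+\beta$, and the window ends at $W=(2a+2)L+\beta$.
\end{enumerate}
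Let $M^h_{\alpha\beta}(L)$ be its density. This defines two square matrices $M^i$ and $M^j$ of size $n+1$.

Let $\Sigma$ be the additive semigroup generated by the numbers $\lambda_{k,m}-\lambda_{k,l}$ with $k\in A$, $l\le n$ and $m>l$. It has finitely many elements below any bound. We call a sequence \emph{regular} if, for every $Q$, it has the form
\[
c_0+\sum_{\xi\in\Sigma,\ 0<\xi\le Q}c_\xi e^{-\xi L}+O(e^{-QL}).
\]
Sums and products of regular sequences are regular. So are quotients whose denominator has a nonzero limit.

\begin{lemma}\label{iso}
Assume {\rm(A)}, and let $M^i,M^j$ be given by Eq.~\eqref{density} for any measures $\nu$ satisfying \eqref{nu}. Their entries are bounded. For some $\Lambda$ and all large $L$, the entries of $M^i$ and $|\det M^i|$ are at least $e^{-\Lambda L}$. Furthermore
\begin{equation}\label{spec}
\lim_{L\to\infty}-\frac1{aL}\log\frac{|\det M^i|}{\prod_\alpha M^i_{\alpha\alpha}}=\sum_{m=0}^n(\lambda_{i,m}-\lambda_{i,0}).
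\end{equation}
The sequence $\operatorname{tr}[(M^i)^{-1}M^j]$ is regular, with limit
\begin{equation}\label{trace}
R_n=c_*\sum_{m=0}^n\frac{\ip{e_m}{K_{ij}e_0}}{\ip{e_m}{K_{ii}e_0}},\qquad
c_*=\prod_{k\in A\setminus\{i\}}\frac{\ip{e_0}{K_{kj}e_0}}{\ip{e_0}{K_{ki}e_0}}>0 .
\end{equation}
\end{lemma}

\begin{proof}
Boundedness follows from the first bound in \eqref{nu}. Since $K_{kk}$ has rank one, the factor of neuron $k$ in Eq.~\eqref{density} splits at each of its own spikes.

For $k\in A\setminus\{i\}$, split it at the spikes in steps 1 and 3. Apart from $L$, the first piece depends only on $z_k$, the second only on $\alpha$, and the third only on $h$ and $\beta$. For neuron $i$, split at steps 1 and 2. The first two pieces are of the same kind as before, and the third is
\[
\Phi^h_{\alpha\beta}=\big\langle\rho,\ P_{L+\alpha-2D}K_{ik_1}P_{L-2D}\cdots K_{ik_{a-1}}P_{L+\beta-2D}K_{ih}P_{L-D}1\big\rangle .
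\]
A neuron $k\in I\setminus A$ receives nothing from $i$ or $j$. For it $K_{ki}=K_{kj}=P_{2D}$, so its factor depends only on $z_k$ and $\beta$. Hence
\begin{equation}\label{split}
M^h_{\alpha\beta}=F_\alpha\,\Phi^h_{\alpha\beta}\,G^h_\beta\,\Gamma_\beta .
\end{equation}
Here $F_\alpha$ is the product of the second pieces, $G^h_\beta$ is the product of the third pieces with $k\ne i$, and $\Gamma_\beta$ is the $\nu$-integral of everything else.

Expand each semigroup in its eigenfunctions. The leading term of each piece uses $e_0$ in every gap, and its coefficient is positive. For the pieces that depend on $z_k$, this asymptotics is uniform on compact sets by Eq.~\eqref{mehler}, and these pieces are nonnegative everywhere. With \eqref{nu}, all four factors in Eq.~\eqref{split} are at least $e^{-CL}$. The leading terms of $G^j_\beta$ and $G^i_\beta$ differ only in the last operators $K_{kh}$. Therefore $G^j_\beta/G^i_\beta$ is regular with limit $c_*$.

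Next choose $h_\beta\in\{i,j\}$ separately for each column. Write a hat for the $(n+1)$-th exterior power of an operator, and $\hat P$ for that of $P_{L-2D}$. Then
\[
\det\big[\Phi^{h_\beta}_{\alpha\beta}\big]=\Big\langle\bigwedge_\alpha P_\alpha\rho,\ \hat P\hat K_{ik_1}\hat P\cdots\hat K_{ik_{a-1}}\hat P\bigwedge_\beta P_\beta K_{ih_\beta}P_{L-D}1\Big\rangle ,
\]
with $a$ copies of $\hat P$. The slowest mode of $\hat P$ is $e_0\wedge\dots\wedge e_n$, with rate $\sigma_n=\lambda_0+\dots+\lambda_n$. Every other rate exceeds $\sigma_n$ by a positive element of $\Sigma$. After multiplication by $e^{(a\sigma_n+(n+1)\lambda_0)L}$, the determinant is therefore regular, with limit
\begin{equation}\label{limit}
c'\,\det\big[e^{-\alpha\lambda_m}\ip{\rho}{e_m}\big]\ \prod_{l=1}^{a-1}\det\big[\ip{e_m}{K_{ik_l}e_{m'}}\big]\ \det\big[e^{-\beta\lambda_m}\ip{e_m}{K_{ih_\beta}e_0}\big].
\end{equation}
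All matrix indices run from $0$ to $n$, and $c'>0$ does not depend on the $h_\beta$.

The first determinant is a nonzero multiple of a Vandermonde determinant, by (A). The middle ones are positive by Lemma~\ref{pos}. When every $h_\beta=i$, the last is nonzero by Eq.~\eqref{coeff}. This proves the lower bound on $|\det M^i|$. Since $\Phi^i_{\alpha\alpha}$ is of exact order $e^{-(a+1)\lambda_0L}$, and the row and column factors cancel, it also proves Eq.~\eqref{spec}.

Finally, Eq.~\eqref{split} gives
\[
\operatorname{tr}[(M^i)^{-1}M^j]=\sum_\beta\frac{G^j_\beta}{G^i_\beta}\,\big[(\Phi^i)^{-1}\Phi^j\big]_{\beta\beta}.
\]
By Cramer's rule, each diagonal entry is a quotient of two of the determinants just studied. The trace is thus regular. By Eq.~\eqref{limit} its limit is $c_*\operatorname{tr}[(\mathsf D_i\mathsf V)^{-1}\mathsf D_j\mathsf V]$, where $\mathsf V_{m\beta}=e^{-\beta\lambda_m}$ and $\mathsf D_h$ is diagonal with entries $\ip{e_m}{K_{ih}e_0}$. This is Eq.~\eqref{trace}.
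\end{proof}

The constant $c_*$ does not depend on $n$. Taking differences and ratios in Eq.~\eqref{trace} removes it:
\begin{equation}\label{modes}
\chi_m:=\frac{\ip{e_m}{K_{ij}e_0}}{\ip{e_0}{K_{ij}e_0}}=\frac{\ip{e_m}{f}}{\ip{e_0}{f}}\cdot\frac{R_m-R_{m-1}}{R_0}\qquad(m\ge1).
\end{equation}

\subsection*{Proof of Theorem~\ref{thm1}}

Take $A=I=U$ to be the whole network, and a value of $D$ that serves both networks. By (B) and Lemma~\ref{sil}, we can place the origin so that the first network is silent on $[-D,1]$ with positive probability. The counts have the same law, so the second network also satisfies the hypotheses of Lemma~\ref{sil} with this origin. We mark its quantities with a tilde.

Use the same weights for both networks in Lemma~\ref{debin}. Their binned probabilities agree, so for patterns with gaps at least $L/2$,
\begin{equation}\label{super}
p(\mathbf t)-\tilde p(\mathbf t)=O(e^{-QL})\quad\text{for every }Q.
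\end{equation}
By the lower bounds in Lemma~\ref{iso}, the limits \eqref{spec} and \eqref{trace} coincide for the two networks, for all $i$, $j$ and $n$. (If $N=1$, only Eq.~\eqref{spec} is needed, and its proof applies with $A=\{i\}$.)

Eq.~\eqref{spec} gives all the differences $\lambda_{i,m}-\lambda_{i,0}$, and Eq.~\eqref{weyl} then gives $\tau_i=\tilde\tau_i$ and $\theta_i=\tilde\theta_i$. The two networks thus share $P_t$, $e_m$ and $f$. By Eq.~\eqref{modes}, $P_D\mathcal T_{w_{ij}}e_0$ and $P_D\mathcal T_{\tilde w_{ij}}e_0$ are proportional. Since $P_D$ is injective, Lemma~\ref{wave} gives $w_{ij}=\tilde w_{ij}$.

It remains to identify $v_i$ and $r_i$. Since $U=I$, the measure $\nu$ does not depend on $W$. Put $\bar\lambda=\sum_k\lambda_{k,0}$ and $g=\min_k(\lambda_{k,1}-\lambda_{k,0})$. The probability of silence on $[-D,W]$ is asymptotic to $c_\nu e^{-\bar\lambda W}$ with $c_\nu>0$, so $c_\nu$ is the same for both networks.

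Fix an integer $\kappa\ge1$. Consider the pattern in which $i$ alone fires, at times $\kappa L$ and $(\kappa+1)L$, with $W=(2\kappa+1)L$. Its density is
\[
c_\nu e^{-2\bar\lambda(\kappa L-D)}\Big(\prod_k\ip{e_0}{K_{ki}P_{L-2D}K_{ki}e_0}+O(e^{-g\kappa L})\Big).
\]
As $\kappa$ is arbitrary, Eq.~\eqref{super} shows that the products for the two networks differ by less than any exponential in $L$. The factors with $k\ne i$ are already known to agree, and are at least $e^{-CL}$. The factor with $k=i$ is
\[
\ip{e_0}{f}\ip{\rho}{e_0}\sum_m\ip{\rho}{e_m}\ip{e_m}{f}\,e^{-\lambda_m(L-2D)}.
\]
Comparing coefficients in turn gives $\rho=\tilde\rho$. Suppose, by symmetry, that $r_i\ge\tilde r_i$. By Eq.~\eqref{coeff}, $p_t(v_i,\cdot)=p_{t+r_i-\tilde r_i}(\tilde v_i,\cdot)$ for all $t>0$. As $t\to0$ the left side concentrates at $v_i$. This forces $r_i=\tilde r_i$ and $v_i=\tilde v_i$. \qed

\subsection*{Proof of Theorem~\ref{thm2}}

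The number $\tau_k\lambda_{k,m}$ does not depend on $\tau_k$. Outside a countable union of hyperplanes in $(1/\tau_1,\dots,1/\tau_N)$, the sums $\lambda_{\mathbf m}=\sum_k\lambda_{k,m_k}$ are therefore distinct for distinct multi-indices $\mathbf m$. Assume this, write $e_{\mathbf m}=\bigotimes_ke_{k,m_k}$, and place the origin as in the previous proof.

Consider the event that the only nonzero entry of the binary raster on $[-D,L+1+D)$ is that of neuron $j$ in the bin $[L,L+1)$. Let $\mu_L$ be the law of the potentials at time $L+1+D$, restricted to this event. For large integers $t$, the probability that the event is followed by $t$ empty bins is
\[
\sum_{\mathbf m}e^{-\lambda_{\mathbf m}t}\,\mu_L(e_{\mathbf m})\,\ip{e_{\mathbf m}}{1}.
\]
The series converges absolutely by Eq.~\eqref{mehler} and the sub-Gaussian bound. The rates are distinct, and $\ip{e_{\mathbf m}}{1}\ne0$ by Eq.~\eqref{coeff}. Letting $t\to\infty$ and removing leading terms in turn, we see that the raster determines every $\mu_L(e_{\mathbf m})$.

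Divide by the probability of silence on $[-D,L)$ and let $L\to\infty$. The conditional density of the potentials at time $L$ converges in $L^2$ to a multiple of $e_{\mathbf 0}$. The function integrated against it has polynomial growth, by Eqs.~\eqref{tail} and \eqref{rec}, so the limit can be taken. The raster thus determines
\begin{equation}\label{onebit}
\E\big[e_{\mathbf m}(Z(1+D));\ j\text{ fires in }[0,1)\text{, and nothing else fires up to }1+D\big]
\end{equation}
for the network started from that density with no spikes in transit. Neuron $j$ may fire several times in $[0,1)$, but not afterwards.

Take $m_i=m$, $m_j=l$ and all other indices zero, and decompose according to the time $s$ of the last spike of $j$. After this spike $j$ restarts from reset and receives no input. Hence \eqref{onebit} equals
\[
e_{j,l}(v_j)\,e^{-\lambda_{j,l}(1+D-r_j)}\int_0^1e^{\lambda_{j,l}s}\,\Psi_m(s)\,\dd s .
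\]
Here $\Psi_m(s)$ sums, over the spike sequences of $j$ that end at $s$, their density times the factors of the other neurons. It is integrable and does not depend on $l$. By (A) and M\"untz's theorem, $\Psi_m$ is determined almost everywhere.

If $s<\min\{r_j,1\}$, the last spike is the only one. In that range
\[
\Psi_m(s)=g(s)\,\ip{e_0}{P_s\mathcal T_{w_{ij}}P_{1-s}e_m}=g(s)\,e^{-s\lambda_{i,0}-(1-s)\lambda_{i,m}}\ip{\mathcal T_{w_{ij}}^*e_0}{e_m},
\]
where $g(s)>0$ does not depend on $m$. So $\mathcal T^*_{w_{ij}}e_0$ is determined up to a positive factor, and Lemma~\ref{wave} determines $w_{ij}$. \qed

\subsection*{Proof of Theorem~\ref{thm3}}

Let $\Theta$ be the compact set of allowed pairs $(J,\delta)$ for a synapse that is present. Put $g_J(z)=e_0(z+J)\mathbf 1_{\{z+J<\theta\}}$. The ratios in Eq.~\eqref{modes} are then
\[
\chi_m(J,\delta)=e^{-(D+\delta)(\lambda_m-\lambda_0)}\frac{\ip{e_m}{g_J}}{\ip{e_0}{g_J}}.
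\]
For an absent synapse they all vanish.

\begin{lemma}\label{lip}
For some $n$, the map $(\chi_1,\dots,\chi_n)$ is bounded away from zero on $\Theta$, is injective, and has a Lipschitz inverse on its image.
\end{lemma}

\begin{proof}
By Lemma~\ref{wave}, the full sequence $(\chi_m)_{m\ge1}$ is injective and nowhere zero on $\Theta$. The map $J\mapsto g_J$ is continuously differentiable in $L^2$, with derivative $g_J'$, so each $\chi_m$ is continuously differentiable.

Suppose that all their derivatives vanish in a direction $(\dot J,\dot\delta)$. Then, for some constant $c$,
\[
\dot J\,\ip{e_m}{g_J'}=(c+\dot\delta\,\lambda_m)\ip{e_m}{g_J}\qquad\text{for all }m\ge0.
\]
If $\dot\delta\ne0$, this puts $g_J$ in the domain of $H$. That is impossible: for $J<0$ the function $g_J$ does not vanish at $\theta$, and for $J>0$ it has a corner at $\theta-J$. So $\dot\delta=0$ and $\dot Jg_J'=cg_J$. By Eq.~\eqref{tail}, $g_J$ is not an exponential near $-\infty$, and hence $\dot J=0$.

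If no $n$ gave a Lipschitz inverse, there would be points $x_n\ne x_n'$ of $\Theta$ with
\[
\max_{m\le n}|\chi_m(x_n)-\chi_m(x_n')|\le|x_n-x_n'|/n .
\]
Pass to a subsequence along which the points and the directions of $x_n-x_n'$ converge. Distinct limit points contradict injectivity, and equal ones contradict the preceding paragraph. Compactness likewise gives an $n$ for which the map has no zero.
\end{proof}

Fix this $n$. Over the class $\mathcal N$, and for sets of bounded size, the constants in Lemmas~\ref{sil}--\ref{iso} are uniform. Indeed, the operators $K_{kj}$ are uniformly bounded. The positive matrix elements and minors in the leading terms are continuous on $\Theta$, and take one further value for an absent synapse. In particular one $\Lambda$ serves for all matrices of size at most $n+1$, and it does not depend on $Q$. Choose $Q>2\Lambda$ so large that $2Q/(Q-2\Lambda)<2+\eta$.

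\medskip\noindent\textit{Sampling.}
Divide the recording into blocks. Each block is a waiting period of $\lceil2Q\tau L+t_0\rceil$ bins, followed by a stretch of length $O(L)$ that can hold any of the windows used below. All these windows start at the end of the waiting period. Let $|U|\le8(d+1)^3$, and call a block \emph{good} for $U$ if $|Z_k|\le e^{2QL}$ for all $k\in U$ at its start.

Summing Eq.~\eqref{rec}, and using the independence and Gaussian tails of the $Y_k(t)$ at integer $t$, gives $\sum_{t<T}|Z_k(t)|\le CT$ for all $k$, outside an event of probability $CNe^{-T}$. For large $L$, the fraction of blocks that are not good is then at most $e^{-QL}$, for every $U$.

Condition on the history at the start of a good block. By Eq.~\eqref{rec}, the potentials of $U$ at the end of the waiting period are sub-Gaussian, with a constant independent of $Q$ and $L$. With (B$'$), the hypotheses of Lemma~\ref{sil} hold conditionally. If $U$ shields $A$, the conditional pattern densities therefore have the form \eqref{density}.

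Let $\bar\nu$ be the sum of the corresponding measures over the good blocks, divided by the number of all blocks. It satisfies \eqref{nu}, and this is the only property of $\nu$ used in Lemmas~\ref{debin} and~\ref{iso}. The number of choices of $U$ and of binned patterns that we need is at most $CN^{O(d^3)}$. Suppose that
\begin{equation}\label{time}
T\ge CL\,e^{2QL}\log(N/\zeta).
\end{equation}
Apply the Azuma--Hoeffding inequality to the indicators of each pattern in successive blocks, and take a union bound. With total probability at least $1-\zeta$, whenever $U$ shields $A$, every empirical pattern frequency is within $2e^{-QL}$ of the value $\bar p$ computed from $\bar\nu$. We work on this event.

\medskip\noindent\textit{Estimation for given $A$ and $U$.}
Suppose that $A$ contains $i$, $j$ and their targets, and that $U$ shields $A$. Apply the filter \eqref{filter} to the empirical frequencies, with weights that serve every possible size of $I$. This gives the entries of $M^i$ and $M^j$ with error $O(e^{-QL})$. Since $\|(M^i)^{-1}\|\le Ce^{\Lambda L}$, it gives the traces with error $O(e^{-(Q-2\Lambda)L})$.

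Let $q'$ be the number of elements of $\Sigma\cap(0,Q]$. Compute the traces at $L,L+1,\dots,L+q'$, and combine them with weights $\omega'_l$ such that
\[
\sum_l\omega_l'=1,\qquad\sum_l\omega_l'e^{-\xi l}=0\quad\text{for all }\xi\in\Sigma\cap(0,Q].
\]
This is again a Vandermonde system. Because the traces are regular, we obtain $R_0,\dots,R_n$ with error $O(e^{-(Q-2\Lambda)L})$. Eq.~\eqref{modes} gives $\chi_1,\dots,\chi_n$ with an error of the same order.

Return the best fit among the absent synapse and a grid in $\Theta$ of mesh $c\varepsilon$. Choose $L=(Q-2\Lambda)^{-1}\log(1/\varepsilon)+O(1)$, with the bounded term large and $c$ small. By Lemma~\ref{lip}, the presence of the synapse is decided correctly, and $J_{ij}$ and $\delta_{ij}$ are found within $\varepsilon$. By the choice of $Q$, condition \eqref{time} follows from the assumed bound on $T$.

\medskip\noindent\textit{Unknown neighborhoods.}
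Call this estimate $\hat J(A,U)$, and give it an arbitrary value if the computation is undefined. Put
\[
\hat J(A)=\min_U\max_{U'}\hat J(A,U\cup U'),\qquad
\hat J_{ij}=\min_{A}\max_{A'}\hat J(A\cup A').
\]
In the first formula $U$ and $U'$ range over supersets of $A$ of size at most $4(d+1)^3$. In the second, $A$ and $A'$ range over supersets of $\{i,j\}$ of size at most $2(d+1)$.

Let $A$ have size at most $4(d+1)$ and contain $i$, $j$ and their targets. Its smallest shield $U^*$ has size at most $4(d+1)^3$, and every superset of $U^*$ is also a shield. Choosing $U=U^*$ shows that $\hat J(A)\le J_{ij}+\varepsilon$. Choosing $U'=U^*$ shows that $\hat J(A)\ge J_{ij}-\varepsilon$. The same argument, with the set formed by $i$, $j$ and their targets in place of $U^*$, gives $|\hat J_{ij}-J_{ij}|\le\varepsilon$.

In the same way $\hat J_{ij}=0$ for an absent synapse, and $|\hat J_{ij}|\ge J_{\min}$ for one that is present. Delays are treated identically. Once the single-cell constants are tabulated, the whole computation takes at most $CN^{O(d^3)}T$ operations. This proves (i).

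\medskip\noindent\textit{Lower bound.}
Take $\lfloor N/2\rfloor$ disconnected pairs, each with one synapse of efficacy $-J_{\min}-3\varepsilon$, and a fixed initial state with no spikes in transit. Call this the base network. The alternatives are obtained by changing one efficacy to $-J_{\min}$. We show that the relative entropy of the spike trains of an alternative, with respect to those of the base network, is at most $C\varepsilon^2T$.

Drive both networks with the same noise, and add an adapted drift to the noise of the affected neuron in the base network. After each arrival outside the refractory period, the potential of this neuron in the alternative is at most $\theta-J_{\min}$, and in the base network it is $3\varepsilon$ lower. Let stage $l=1,2,\dots$ end when the higher potential first reaches $\theta-2^{-l}J_{\min}$. During stage $l$, push the lower potential up at speed $3\varepsilon4^l/s_1$, and stop when the gap closes. Here $s_1<r$ is a small constant, so the gap closes before the next arrival.

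The gap closes during stage $l$ if that stage lasts at least $s_14^{-l}$. A shorter stage requires a Brownian oscillation of order $2^{-l}$ within that time. For small $s_1$ this has conditional probability at most $1/8$. Hence the gap closes almost surely before the threshold is reached, and the two networks emit identical spikes. The expected integral of the squared drift, per arrival, is at most
\[
C\sum_{l\ge1}8^{1-l}\,\varepsilon^24^l/s_1\le C'\varepsilon^2 .
\]
There are at most $CT$ arrivals. Girsanov's theorem bounds the relative entropy of the two noise laws by $C\varepsilon^2T$, and the bound passes to the spike trains.

An estimator of accuracy $\varepsilon$ identifies which alternative produced the data. Fano's inequality then requires $C\varepsilon^2T\ge\frac23\log\lfloor N/2\rfloor-\log2$. This proves (ii). \qed

\end{document}
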